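# Smoothed complexity of dual decomposition for multi-agent MILPs: feasibility in logarithmically many iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In dual decomposition with constraint tightening, $m$ agents sharing $p$ resources repeatedly best-respond to prices. Their responses are known to become feasible under a uniqueness assumption, but bounding the number of iterations was left open. We show that this number can be exponential in the size of the data, and we bound it when the cost coefficients and the resources per agent are independent and have bounded densities. We assume normalized compact local sets and a Slater condition, add a small margin to the tightening, and use a small step size independent of $m$. Then, with any prescribed probability below one, all but $O(\log m)$ iterates are feasible, with a suboptimality bound independent of $m$. No primal averaging or rounding is used, and local costs may be non-convex. The result holds with a coordinator, or over a time-varying doubly stochastic network with mixing time $\tau$ using $O(\tau\log m)$ exchanges per iteration. With one exchange per iteration and a smaller step, the count is $O(m\tau\log m)$. For small constant steps and bounded $\tau$, the first count is optimal in $m$ and the second is optimal up to logarithmic factors.**

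***Index Terms*—Dual decomposition, mixed integer programming, smoothed analysis, distributed optimization**

## I. Introduction

Let $m$ agents choose decisions $x_i\in X_i\subset\mathbb R^{n_i}$ at costs

$$J_i(x_i)=f_i(x_i)+c_i^\top x_i,$$

where $X_i$ is compact and $f_i$ is continuous. Neither is assumed convex. The agents share $p$ resources and wish to solve

$$\min_{x_i\in X_i,\ i=1,\dots,m}\ \sum_{i=1}^m J_i(x_i)\qquad\text{subject to:}\quad \sum_{i=1}^m A_ix_i\le b, \tag{$\mathcal P$}$$

whose optimal value is denoted by $J^\star$. If $f_i=0$ and the $X_i$ are mixed integer polyhedral sets, then $\mathcal P$ is a multi-agent Mixed Integer Linear Program (MILP).

In dual decomposition, agent $i$ receives a price vector $\lambda$ and returns a best response, that is, an element of

$$\mathcal X_i(\lambda)=\arg\min_{x_i\in X_i}\ J_i(x_i)+\lambda^\top A_ix_i .$$

Prices then move in the direction of the excess demand. Vujanic et al. [1] showed that, for MILPs satisfying a uniqueness assumption, the responses to the optimal price are feasible once $b$ is reduced by $p$ times the largest individual range. Falsone, Margellos and Prandini made this tightening adaptive and proved feasibility after finitely many iterations, first with a coordinator [2] and then over a time-varying network [3]. Two questions are left open in [3]: bounding the number of iterations, and treating non-convex costs. The primal decomposition method of [4] also reaches feasibility at a finite but unquantified time.

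Explicit rates are known for methods that recover a primal solution separately. The methods in [5], [6] solve the convexified problem at a cost polynomial in the inverse accuracy, and then apply a Carathéodory reduction. A coordinator can also solve the dual to high accuracy with logarithmically many cutting-plane queries. These results do not say when the responses themselves are feasible, and in the worst case this takes exponentially long (Section IV). Yet the experiment in [3], with 250 agents, reaches feasibility within 12 iterations.

Here we address both questions through smoothed analysis [7]. The data are arbitrary, except that the entries of the $c_i$ and of $b/m$ are independent with bounded densities. Under a Slater condition, with a small step and a small extra margin, we prove that only $O(\log m)$ iterates fail to be feasible and near-optimal, with any prescribed probability below one. For the single-exchange scheme of [3] the count is almost linear in $m$ when the network mixes rapidly.

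Random data have been used to study the stability of discrete optima [8], [9] and dual decomposition for two-stage packing programs [10]. Over-demand at exact equilibrium prices under generic valuations is studied in [11]. To our knowledge, no earlier result gives a smoothed iteration bound for the feasibility of dual subgradient responses.

Section II gives the algorithm and the main statements, which are proved in Section III. Section IV derives lower bounds on a charging problem, and Section V concludes.

## II. Proposed approach

Algorithm 1 has an integer tightening factor $N\ge p$ and a margin $\epsilon\in(0,1]$. A similar margin is used in [4]. Maxima, minima and the positive part $[\cdot]_+$ act component-wise, and $\|\cdot\|$ is the Euclidean norm.

**Algorithm 1** Dual decomposition with adaptive tightening

1. Set $\ell_i(0)=0$ and $\varrho_i(0)=0$. For $k=0,1,\dots$, every agent $i$ performs steps 2–6.
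2. Pick any $x_i(k)\in\mathcal X_i(\ell_i(k))$.
3. $w_i(k)=\max_{k'\le k}A_ix_i(k')-\min_{k'\le k}A_ix_i(k')$.
4. $\rho_i(k)=\max\{\varrho_i(k),\,Nw_i(k)+\epsilon\mathbf 1\}$.
5. $v_i(k)=\ell_i(k)+\alpha(k)\big(A_ix_i(k)-\frac{b-\rho_i(k)}{m}\big)$.
6. Communicate to turn $(v_i(k),\rho_i(k))$ into $(\ell_i(k+1),\varrho_i(k+1))$.

In one *exchange*, agent $i$ replaces the first vector of its pair by a weighted average of those of its neighbors, with the current weights $a^i_j$. It replaces the second by the maximum over all $j$ with $a^i_j>0$. Step 6 has two modes.

- *Single exchange:* apply $[\cdot]_+$ to $v_i(k)$, then perform one exchange.
- *Repeated exchange:* perform several exchanges, then apply $[\cdot]_+$ to the resulting price.

The single-exchange mode with $N=p$ and no margin is the algorithm of [3].

### *A. Statement of the main results*

The first assumption can be met by rescaling variables and constraints.

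**Assumption 1** (Normalization)**.** *Each $X_i\subseteq[-1,1]^{n_i}$ is non-empty, compact, and has diameter at most 1 in the maximum norm, with $n_i\le n$. Every row of every $A_i$ has 1-norm at most 1.* □

**Assumption 2** (Smoothed data)**.** *The $X_i$, $f_i$ and $A_i$ are deterministic. The entries of $c_1,\dots,c_m$ and of $b/m$ are mutually independent. Those of the $c_i$ have densities bounded by $\phi\ge1$. Those of $b/m$ lie in $[-1,1]$ and have densities bounded by $\psi\ge1$.* □

The agents need not be identically distributed.

**Assumption 3** (Slater)**.** *There are constants $\gamma\ge1$ and $\zeta\in(0,1]$, with $m\zeta\ge4(N+1)$, such that for every realization of the data*

$$\frac1m\sum_{i=1}^m\Big(\max_{X_i}J_i-\min_{X_i}J_i\Big)\le\gamma,\qquad \sum_{i=1}^mA_i\hat x_i\le b-m\zeta\mathbf 1$$

*for some $\hat x_i\in\operatorname{conv}(X_i)$.* □

We treat all communication schemes through one definition. Let $t(k)=\sum_{k'<k}\alpha(k')$ and $w(k)=\max_iw_i(k)$.

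**Definition 1.** *Sequences $\lambda(k)$, $\rho(k)$, $x_i(k)$ form a $\delta$-accurate run if $0<\alpha(k)\le\delta$, $t(k)\to\infty$, and the following hold.*

*(i) $\lambda(0)=0$ and*

$$\lambda(k+1)=\Big[\lambda(k)+\tfrac{\alpha(k)}mD(k)\Big]_+,\qquad D(k)=\sum_{i=1}^mA_ix_i(k)-b+\rho(k). \tag{1}$$

*(ii) $x_i(k)\in\mathcal X_i(\ell_i(k))$ for some $\ell_i(k)$ with $\|\ell_i(k)-\lambda(k)\|_\infty\le\delta/m$.*

*(iii) $0\le\rho(k)\le\rho(k+1)\le(N+1)\mathbf 1$, and $\rho(k')\ge Nw(k)+\epsilon\mathbf 1$ whenever $t(k')\ge t(k)+1$.* □

A coordinator that broadcasts $\lambda(k)$ and sets $\rho(k)=Nw(k)+\epsilon\mathbf 1$ generates such a run with any admissible steps. This is the scheme of [2] with a margin.

Let $\bar\rho=\lim_k\rho(k)$. We call iteration $k$ *good* if

$$\sum_{i=1}^mA_ix_i(k)\le b\qquad\text{and}\qquad\sum_{i=1}^mJ_i(x_i(k))-J^\star\le\frac{7\gamma}{\zeta}\|\bar\rho\|_\infty. \tag{2}$$

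The second bound has the form of the Slater term in [3, Theorem 2]. It is at most $7(N+1)\gamma/\zeta$ for every $m$.

**Theorem 1** (Feasibility and performance)**.** *Let Assumptions 1–3 hold and let $\beta\in(0,1)$. There are $\delta,C>0$, depending only on*

$$N,\ p,\ n,\ \phi,\ \psi,\ \gamma,\ 1/\zeta,\ 1/\epsilon,\ 1/\beta, \tag{3}$$

*such that, with probability at least $1-\beta$, every $\delta$-accurate run satisfies*

$$\sum_{k\text{ not good}}\alpha(k)\le C\log m .$$

*If, in addition, $\rho(k)$ is constant for $t(k)\ge1$, then every $k$ with $t(k)\ge C\log m$ is good. Both $1/\delta$ and $C$ are bounded by a polynomial in (3). Its degree is $O(p)$ for every $N\ge p$, and an absolute constant for $N\ge2p$.* □

For the distributed statement, call $\max_iz_i-\min_iz_i$ the *spread* of $z\in\mathbb R^m$.

**Assumption 4** (Network)**.** *The weight matrices are doubly stochastic with positive diagonal. There is an integer $\tau$ such that any $\tau$ consecutive exchanges at least halve the spread of every vector.* □

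If positive weights are at least $a_{\min}$ and the union of any $T$ consecutive graphs is strongly connected, then $\tau=O(m^2Ta_{\min}^{-1}\log m)$ by [12]. This covers the networks of [3].

**Theorem 2** (Distributed iteration bounds)**.** *Under Assumptions 1–4, with $\delta$ and $C$ as in Theorem 1, the following hold for Algorithm 1 with probability at least $1-\beta$.*

*(a) In repeated-exchange mode, with $\tau\lceil\log_2(14m/\delta)\rceil$ exchanges per iteration and $\alpha(k)=\delta$, at most $K=C\delta^{-1}\log m$ iterations are not good.*

*(b) In single-exchange mode, with $\alpha(k)=\delta/(24m\tau)$, at most $K=24C\delta^{-1}m\tau\log m$ iterations are not good.*

*(c) In both cases, if step 3 uses the full range $\max_{X_i}A_ix_i-\min_{X_i}A_ix_i$, as in [1], then every iteration $k\ge K$ is good.* □

In particular, a good iteration occurs among the first $\lfloor K\rfloor+1$. The agents can also supply the randomness themselves.

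**Corollary 1** (Deterministic data)**.** *Consider a deterministic instance satisfying Assumptions 1 and 4, with $\|b\|_\infty\le m-1$. Let $N=2p$, and let Assumption 3 hold with $\gamma/2$ and $2\zeta$ in its displayed inequalities. Add independent uniform noise on $[0,1/(mn)]$ to each cost coefficient, and subtract independent uniform noise on $[0,1]$ from each entry of $b$. Then Theorem 2 applies with $K$ polynomial in $m,\tau,p,n,\gamma,1/\zeta,1/\epsilon,1/\beta$. Good iterates are feasible for the original instance and suboptimal for it by at most $(7\|\bar\rho\|_\infty+4)\gamma/\zeta$.* □

## III. Proof of the main results

Random resources make the dual function decay quadratically away from its maximizer. Random costs ensure that, near this maximizer, at most $N$ agents are almost indifferent at the same price. The iteration therefore reaches a neighborhood of radius $O(1/m)$ at a linear rate, and inside it the tightening absorbs the remaining oscillations.

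We use the following constants, all of which depend only on (3):

$$\nu=N+1,\quad\kappa=8np\phi,\quad R=\frac{4\gamma}\zeta,\quad\mu=\frac{\beta}{36p^2\psi R},\quad\sigma=\frac{\sqrt p}\mu,\quad B=3\sigma\nu,$$

$$d_0=p+\Big\lceil\log_2\frac6\beta\Big\rceil,\quad L=5\kappa\sigma d_0,\quad s=\frac{\epsilon}{11\kappa}\Big(\frac{\beta\epsilon}{165\sigma\nu\kappa}\Big)^{p/(\nu-p)},$$

$$H=\frac{4s}\epsilon,\quad H_0=\frac{64B^2H}{s^2},\quad\eta=\frac{s^2}{48H_0},\quad\chi=\frac\eta{8B},\quad\delta=\frac{\eta}{16pL^2B^2}.$$

They satisfy $3ps\le\epsilon$, $\chi\le\epsilon/4$, $\delta\le s/2\le H\le H_0$, $11p\delta\le1$ and $16pL^2\delta\le\mu\le1$. Define

$$h_i(\lambda)=\min_{x_i\in X_i}\{J_i(x_i)+\lambda^\top A_ix_i\},\qquad q(\lambda)=\frac1m\Big(\sum_{i=1}^mh_i(\lambda)-\lambda^\top b\Big).$$

Let $\lambda^\star$ be the maximizer of $q$ over $\Lambda=[0,R]^p$ that has least norm. Let $\Omega_i(\lambda,r)\in[0,1]$ be the diameter, in the maximum norm, of

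$$\{A_ix:\ x\in\mathcal X_i(\ell),\ \|\ell-\lambda\|_\infty\le r\}.$$

The first proposition is a version of the fact that a convex function is nearly linear around a random point; compare [13].

**Proposition 1** (One agent)**.** *For fixed $\lambda$ and $r>0$, $\mathbb E\,\Omega_i(\lambda,r)\le\kappa r$.*

*Proof.* Put $F(c)=\min_{x\in X_i}\{f_i(x)+(c+A_i^\top\lambda)^\top x\}$ and $\omega=pr$. Let

$$\Delta_j=2F(c_i)-F(c_i+2\omega e_j)-F(c_i-2\omega e_j).$$

Fix $x^0\in\mathcal X_i(\lambda)$. The function $E(z)=F(c_i)+z^\top x^0-F(c_i+z)$ is convex and non-negative, and $E(2\omega e_j)+E(-2\omega e_j)=\Delta_j$. Hence $E(z)\le\sum_j\Delta_j$ whenever $\|z\|_1\le2\omega$.

Let $x\in\mathcal X_i(\ell)$ with $\|\ell-\lambda\|_\infty\le r$. Then $z=A_i^\top(\ell-\lambda)$ has $\|z\|_1\le\omega$, and $x$ attains $F(c_i+z)$. It follows that

$$E(z\pm\omega e_j)-E(z)\ge\pm\omega(x^0_j-x_j).$$

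Thus $\|x-x^0\|_\infty\le\omega^{-1}\sum_j\Delta_j$, and $\Omega_i(\lambda,r)\le2\omega^{-1}\sum_j\Delta_j$.

Along coordinate $j$, the function $F$ is concave and its slope varies by at most 1. The integral of $\Delta_j$ over that coordinate is therefore at most $(2\omega)^2$. Conditioning on the other coordinates gives $\mathbb E\Delta_j\le4\phi\omega^2$, and the claim follows. □

Quadratic growth under generic linear perturbations is known qualitatively; see [14]. We need a constant that does not depend on the function and is valid at all distances.

**Proposition 2** (Quadratic growth)**.** *The event $\mathcal E$ that*

$$q(\lambda^\star)-q(\lambda)\ge\mu\|\lambda-\lambda^\star\|^2\quad\text{for all }\lambda\in\Lambda \tag{4}$$

*has probability at least $1-\beta/3$.*

*Proof.* Condition on the costs and set $V(y)=\max_{\lambda\in\Lambda}\{\frac1m\sum_ih_i(\lambda)-\lambda^\top y\}$. On each coordinate line, $V$ is convex with slopes in $[-R,0]$. Its second derivative there is a measure $\pi$ of mass at most $R$.

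The Hardy–Littlewood inequality [15, Theorem 7.4] states that the points $a$ with $\pi((a-r,a+r))>2Mr$ for some $r>0$ form a set of length at most $3\pi(\mathbb R)/M$. At any other point, the second difference with increment $r$ equals $\int_0^r\pi((a-r',a+r'))\,dr'\le Mr^2$. Take $M=9p\psi R/\beta$. By a union bound over the coordinates, with probability at least $1-\beta/3$ the point $y=b/m$ satisfies

$$V(y+re_j)+V(y-re_j)-2V(y)\le Mr^2\quad\text{for all }j\text{ and }r>0.$$

Bound one of the first two terms from below using $\lambda$, and the other using $\lambda^\star$. With the better of the two assignments,

$$q(\lambda)-q(\lambda^\star)+r|\lambda_j-\lambda^\star_j|\le Mr^2 .$$

Optimizing over $r$ and $j$ gives $q(\lambda^\star)-q(\lambda)\ge\|\lambda-\lambda^\star\|_\infty^2/(4M)$, which implies (4). □

Proposition 1 cannot be applied at $\lambda^\star$, which depends on all the costs. A union bound over $\Lambda$ would make the constants depend on $m$. We avoid both difficulties by removing a few agents at a time.

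**Proposition 3** (Few agents oscillate)**.** *Let $\vartheta=\epsilon/(2\nu)$. With probability at least $1-\beta$, (4) holds together with*

$$\sum_{i=1}^m\Omega_i(\lambda^\star,r/m)\le L(1+r)\quad\text{for all }r>0, \tag{5}$$

$$\sum_{i=1}^m\min\Big\{1,\frac{\Omega_i(\lambda,s/m)}\vartheta\Big\}<\nu\quad\text{whenever }\|\lambda-\lambda^\star\|_\infty\le\frac Bm. \tag{6}$$

*Proof.* For a set $S$ of $d$ agents, let $\lambda^S$ be the least-norm maximizer over $\Lambda$ of $q-\frac1m\sum_{i\in S}h_i$. It is independent of $(c_i)_{i\in S}$. Each $h_i$ is $\sqrt p$-Lipschitz, so on $\mathcal E$

$$\mu\|\lambda^S-\lambda^\star\|^2\le q(\lambda^\star)-q(\lambda^S)\le\frac{d\sqrt p}m\|\lambda^S-\lambda^\star\|.$$

Hence $\|\lambda^S-\lambda^\star\|\le\sigma d/m$.

Fix $B'\ge0$ and $r,\vartheta'>0$. Put $Z_i(\lambda)=\min\{1,\Omega_i(\lambda,r/m)/\vartheta'\}$, and let $U$ be the cube of radius $B'/m$ around $\lambda^\star$. On $\mathcal E$, $U$ lies in the cube of radius $(B'+\sigma d)/m$ around $\lambda^S$. Cover the latter by at most $P=(1+(B'+\sigma d)/r)^p$ cubes of radius $r/m$, whose centers are fixed translates of $\lambda^S$.

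On the small cube with center $z$ we have $Z_i(\lambda)\le\Omega_i(z,2r/m)/\vartheta'$. Condition on $b$ and on the costs outside $S$. Independence and Proposition 1 give

$$\mathbb E\Big[1_{\mathcal E}\sup_{\lambda\in U}\prod_{i\in S}Z_i(\lambda)\Big]\le P\Big(\frac{2\kappa r}{m\vartheta'}\Big)^d.$$

We now use symmetric polynomials as in [16]. If numbers in $[0,1]$ have sum at least $y\ge d$, the sum of their products over ordered $d$-tuples of distinct indices is at least $y(y-1)\cdots(y-d+1)$. There are at most $m^d$ such tuples, so Markov's inequality yields

$$\mathbb P\Big(\mathcal E\text{ and }\sum_iZ_i(\lambda)\ge y\text{ for some }\lambda\in U\Big)\le\frac{P\,(2\kappa r/\vartheta')^d}{y(y-1)\cdots(y-d+1)}. \tag{7}$$

For $d>m$ the event is empty, so (7) holds for every $d\ge1$.

For (5), take $B'=0$, $\vartheta'=1$, $r=\sigma d$ and $y=5\kappa\sigma d$. The right side of (7) is at most $2^{p-d}$, and these bounds sum to at most $\beta/3$ over $d\ge d_0$. Outside these events, an arbitrary $r$ is handled by $d=\max\{d_0,\lceil r/\sigma\rceil\}$, since $5\kappa\sigma d\le L(1+r)$.

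For (6), take $B'=B$, $\vartheta'=\vartheta$, $r=s$ and $y=d=\nu$. Using $\nu!\ge(\nu/e)^\nu$, the right side of (7) is at most

$$\Big(\frac{5\sigma\nu}s\Big)^p\Big(\frac{11\kappa s}\epsilon\Big)^\nu=\Big(\frac\beta3\Big)^p\le\frac\beta3 .$$

Proposition 2 and a union bound complete the proof. □

The rest of the argument is deterministic. Fix data satisfying (4)–(6) and a $\delta$-accurate run. For $x_i'\in\mathcal X_i(\lambda(k))$, optimality of $x_i(k)$ at $\ell_i(k)$ gives

$$J_i(x_i(k))+\lambda(k)^\top A_ix_i(k)-h_i(\lambda(k))\le\frac{p\delta}m\|A_i(x_i(k)-x_i')\|_\infty\le\frac{p\delta}m. \tag{8}$$

Let $G(k)=\lambda(k)^\top(b-\sum_iA_ix_i(k))+p\delta$. Summing (8) gives $\sum_iJ_i(x_i(k))\le mq(\lambda(k))+G(k)$. For $\lambda\ge0$, weak duality gives $mq(\lambda)\le J^\star$, and Assumption 3 gives $mq(\lambda)\le\sum_i\max_{X_i}J_i-m\zeta\|\lambda\|_1$. Therefore

$$\sum_iJ_i(x_i(k))-J^\star\le G(k),\qquad m\zeta\|\lambda(k)\|_1\le m\gamma+G(k). \tag{9}$$

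Rescale by setting $u(k)=m\lambda(k)$, $u^\star=m\lambda^\star$, $\xi(k)=\|u(k)-u^\star\|$, and

$$Q_k(u)=m^2q(u/m)+\rho(k)^\top u .$$

Then (1) reads $u(k+1)=[u(k)+\alpha(k)D(k)]_+$.

**Proposition 4** (Linear convergence)**.** *For every $k$ and every $z\ge0$,*

$$\|u(k+1)-z\|^2\le\|u(k)-z\|^2+2\alpha(k)\big(Q_k(u(k+1))-Q_k(z)+p\delta\Gamma_k^2\big), \tag{10}$$

*where $\Gamma_k=L(2+\max\{\xi(k),\xi(k+1)\})$. Moreover, $\xi(k)\le B$ whenever $t(k)\ge T_1:=\frac8\mu\log(mpR)$.*

*Proof.* We drop the index $k$ and mark iteration $k+1$ by a plus sign.

We first bound the prices, as in [17]. By (9) and $m\zeta\ge4\nu$, we have $\lambda^\top D\le m\gamma+p\delta-\frac12m\zeta\|\lambda\|_1$. Since $\|D\|_\infty\le3m$,

$$\|\lambda_+\|^2\le\|\lambda\|^2+\alpha(2\gamma+11p\delta-\zeta\|\lambda\|)\le\|\lambda\|^2+\alpha(3\gamma-\zeta\|\lambda\|).$$

The norm does not increase if $\|\lambda\|\ge3\gamma/\zeta$, and otherwise $\|\lambda_+\|\le R$. So all iterates lie in $\Lambda$.

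Next, the projection inequality gives

$$\|u_+-z\|^2\le\|u-z\|^2+2\alpha D^\top(u_+-z)-\|u_+-u\|^2. \tag{11}$$

Let $D'$ be the supergradient of $Q$ at $u_+$ obtained from exact responses to $\lambda_+$. The prices $\ell_i$, $\lambda$ and $\lambda_+$ all lie within $(1+\max\{\xi,\xi_+\})/m$ of $\lambda^\star$ in the maximum norm. Hence (5) gives $\|D-D'\|^2\le p\Gamma^2$, and (5) with (8) gives

$$Q(z)\le Q(u)+D^\top(z-u)+p\delta\Gamma .$$

Adding $Q(u)\le Q(u_+)+D'^\top(u-u_+)$, we obtain

$$D^\top(u_+-z)\le Q(u_+)-Q(z)+(D-D')^\top(u_+-u)+p\delta\Gamma .$$

Substitute this in (11), and use $2\alpha(D-D')^\top(u_+-u)-\|u_+-u\|^2\le\alpha^2p\Gamma^2$. Since $\alpha\le\delta$ and $\Gamma\ge2$, (10) follows.

Finally, take $z=u^\star$. By (4),

$$2(Q(u_+)-Q(u^\star))\le-2\mu\xi_+^2+2\sqrt p\,\nu\xi_+\le-\mu\xi_+^2+\mu\sigma^2\nu^2 .$$

Also $2p\delta\Gamma^2\le\mu(1+\xi^2/4+\xi_+^2/4)$. Thus (10) implies

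$$\big(1+\tfrac34\alpha\mu\big)(\xi_+^2-4\sigma^2\nu^2)\le\big(1+\tfrac14\alpha\mu\big)(\xi^2-4\sigma^2\nu^2).$$

The resulting contraction factor is at most $e^{-\alpha\mu/4}$, and $\xi(0)\le mpR$. For $t(k)\ge T_1$ we get $\xi(k)^2\le4\sigma^2\nu^2+1\le B^2$. □

The tightening depends on the data, so we cannot assume that (4) holds for the tightened problem. The next step needs no growth condition. It compares the iterates with earlier ones, as in last-iterate analyses such as [18].

For $k$ with $t(k)\ge T_1+4H_0$, define three indices:

- $k_1$ is the largest index with $t(k_1)\le t(k)-H$;
- $k_0$ is the largest index with $t(k_0)\le t(k_1)-H_0$;
- $k_2$ is the smallest index with $t(k_2)\ge t(k)+1$.

Then $t(k)-t(k_1)\in[H,2H]$, $t(k_1)-t(k_0)\in[H_0,2H_0]$, and $t(k_0)\ge T_1$.

**Proposition 5** (Good iterations)**.** *If $t(k)\ge T_1+4H_0$ and $\|\rho(k_2)-\rho(k_0)\|_1\le\chi$, then $k$ is good.*

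*Proof.* Let $Q=Q_{k_0}$. For $k_0\le k'<k$ we have $\Gamma_{k'}\le2LB$. For $z\ge0$ with $\|z-u^\star\|\le B$, (10) therefore gives

$$\|u(k'+1)-z\|^2\le\|u(k')-z\|^2+\alpha(k')\big(2Q(u(k'+1))-2Q(z)+\eta\big), \tag{12}$$

because $8p\delta L^2B^2+4B\chi=\eta$.

*The prices barely move between $k_1$ and $k$.* Let $k_*$ maximize $Q(u(k'))$ over $k_0<k'\le k_1$. Sum (12) from $k_0$ to $k_1-1$, with $z=u(k'')$ and $k_1<k''\le k$. This gives

$$2Q(u(k''))-2Q(u(k_*))\le4B^2/H_0+\eta .$$

Now sum (12) from $k_*$ onwards, with $z=u(k_*)$. The differences of $Q$ are non-positive up to index $k_1$, and obey the last bound afterwards. For $k_1\le k'\le k$ we obtain

$$\|u(k')-u(k_*)\|^2\le2H\Big(\frac{4B^2}{H_0}+\eta\Big)+4H_0\eta\le\frac{s^2}4. \tag{13}$$

*Few responses change.* By (13) and $\delta\le s/2$, all prices $\ell_i(k')$ with $k_1\le k'\le k$ lie within $s/m$ of $\lambda(k_*)$ in the maximum norm. Apply (6) at $\lambda(k_*)$. At most $N$ agents have $\Omega_i\ge\vartheta$, and the $\Omega_i$ of the others sum to at most $\nu\vartheta=\epsilon/2$. Each of the former varies by at most $w(k)$, since the responses being compared have already been observed. Hence, component-wise,

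$$\Big|\sum_iA_ix_i(k)-\sum_iA_ix_i(k')\Big|\le Nw(k)+\tfrac\epsilon2\mathbf 1,\qquad k_1\le k'\le k. \tag{14}$$

*Feasibility.* Let $\tilde D$ and $\tilde\rho$ be the $\alpha$-weighted averages of $D(k')$ and $\rho(k')$ over $k_1\le k'<k$. The projection can only increase a component, so (13) gives $\tilde D\le(s/H)\mathbf 1=\frac\epsilon4\mathbf 1$. Moreover,

$$\tilde\rho\ge\rho(k_2)-\chi\mathbf 1\ge Nw(k)+\tfrac{3\epsilon}4\mathbf 1 .$$

Averaging (14) now yields

$$\sum_iA_ix_i(k)-b\le\tilde D-\tilde\rho+Nw(k)+\tfrac\epsilon2\mathbf 1\le0 .$$

*Performance.* Consider a component $j$. If the projection never acts on it in this window, then $\tilde D_j\ge-\epsilon/4$, and (14) gives $[b-\sum_iA_ix_i(k)]_j\le2\bar\rho_j$. Otherwise $u_j$ vanishes somewhere in the window, so $\lambda_j(k)\le s/m$ and component $j$ contributes at most $2s$ to $G(k)$. Thus

$$G(k)\le2\|\bar\rho\|_\infty\|\lambda(k)\|_1+\epsilon .$$

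Since $2\|\bar\rho\|_\infty\le m\zeta/2$, the second inequality in (9) gives $\|\lambda(k)\|_1\le3\gamma/\zeta$. The first then gives (2), because $\epsilon\le\|\bar\rho\|_\infty$. □

*Proof of Theorem 1.* Iterations with $t(k)<T_1+4H_0$ have total step length at most $T_1+4H_0+1$.

If a later $k$ is not good, Proposition 5 shows that the non-decreasing integer $\lfloor\|\rho(k')\|_1/\chi\rfloor$ increases at some $k'\in(k_0,k_2]$. There are at most $p\nu/\chi$ such indices. Each accounts only for iterations with $t(k)\in[t(k')-2,\,t(k')+4H_0]$. Therefore

$$\sum_{k\text{ not good}}\alpha(k)\le\frac8\mu\log(mpR)+(4H_0+3)\Big(1+\frac{p\nu}\chi\Big).$$

This is at most $C\log m$ for a suitable $C$. If $\rho(k)$ is constant for $t(k)\ge1$, Proposition 5 applies to every $k$ with $t(k)\ge T_1+4H_0$.

The only variable exponent in the constants is $p/(\nu-p)$. It is at most $p$, and less than 1 when $N\ge2p$. □

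*Proof of Theorem 2.* Let $\rho(k)$ be the average of the $\rho_i(k)$. Define $\lambda(k)$ by (1), using the responses that Algorithm 1 actually produces. We show that this is a $\delta$-accurate run.

We claim that each component of the prices $\ell_i(k)$, and of the outputs of the local projections, has spread at most $\delta/(2m)$. In single-exchange mode, step 5 and the projection together change each component by at most $3\alpha$. By superposition, the spread is at most

$$6\alpha\sum_{r\ge0}2^{-\lfloor r/\tau\rfloor}=12\tau\alpha=\frac\delta{2m}.$$

In repeated-exchange mode, a spread of at most 1 grows to at most 7 in step 5. The exchanges reduce it to at most $\delta/(2m)$, and projecting does not increase it. This proves the claim.

Let $\bar\ell(k)\ge0$ be the average of the $\ell_i(k)$. Double stochasticity gives $\bar\ell(k+1)\ge\bar\ell(k)+\alpha D(k)/m$. Equality can fail in component $j$ only if some local projection returns zero there, and then $\bar\ell_j(k+1)\le\delta/(2m)$. Induction on $k$ gives

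$$\lambda(k)\le\bar\ell(k)\le\lambda(k)+\frac\delta{2m}\mathbf 1 .$$

Together with the bound on the spread, this proves Definition 1(ii).

After $\tau(\lfloor\log_2m\rfloor+1)\le m\tau$ exchanges, a unit coordinate vector has mean $1/m$ and spread below $1/m$. All its entries are then positive, so max-consensus has reached every agent. In both modes this many exchanges occur between $k$ and $k'$ whenever $t(k')\ge t(k)+1$. This proves (iii). It also shows that in case (c), $\rho(k)$ is constant for $t(k)\ge1$. Theorem 1 gives all three statements. □

*Proof of Corollary 1.* The perturbed instance satisfies Assumptions 2 and 3 with $\phi=mn$ and $\psi=m$, so $C$ and $1/\delta$ are polynomially bounded. Its feasible points are feasible for the original instance. Applying weak duality at the original $b$ adds at most $\|\lambda(k)\|_1\le3\gamma/\zeta$ to the bound in (2). The cost noise changes the cost difference between any two joint decisions by at most 1. □

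**Remark 1.** *Running without a margin on $b$ is the same as running with margin $\epsilon$ on $b+\epsilon\mathbf 1$. If the latter instance satisfies the assumptions, Theorem 2(b) therefore applies to the update rules of [3], with the stated constant step, and bounds the number of iterates that violate a constraint by more than $\epsilon$. The proof also shows that Theorem 1 covers diminishing non-summable steps bounded by $\delta/(24m\tau)$.* □

## IV. Application: charging electric vehicles in one time slot

Let $m$ vehicles decide whether to charge in a single time slot, so that $p=N=1$, $X_i=\{0,1\}$, $A_i=1$ and $J_i(x_i)=-\theta_ix_i$. The values $\theta_i$ are uniform on $[1,2]$ and $b/m$ is uniform on $[1/8,1/4]$, all independently. For $m\ge64$, Assumptions 1–3 hold with $\phi=1$, $\psi=8$, $\gamma=2$ and $\zeta=1/8$.

This instance shows that the logarithmic count is optimal for fixed small steps. It also shows that, with small constant steps, the gap between the two communication modes is real.

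**Theorem 3** (Lower bounds)**.** *For this instance, the following hold with probability tending to one as $m\to\infty$.*

*(a) With a coordinator and a fixed step $\alpha\le1/20$, the first $\Omega(\alpha^{-1}\log m)$ iterates are infeasible.*

*(b) There is a network with $\tau=2$ on which, for every constant step $\alpha\le1/20$, possibly depending on $m$, the single-exchange mode has $\Omega(m/\log m)$ infeasible iterates.*

*Proof.* Apply Chernoff's bound to the intervals with endpoints on a grid of mesh $1/m$. For an absolute constant $c$, with probability tending to one, every interval $I\subseteq[1,2]$ of length at least $c\log m/m$ contains between $0.9m|I|$ and $1.1m|I|$ of the $\theta_i$. Assume this, and let $m$ be large. Write $Y(k)=\sum_ix_i(k)$, and note that all tightenings are at most 2.

(a) The excess $Z(k)=Y(k)-b$ starts at $Z(0)\ge3m/4$. While $Z(k)\ge\sqrt m$, the price rises by at most $2\alpha Z(k)/m$. Hence

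$$Z(k+1)\ge(1-3\alpha)Z(k)\ge e^{-4\alpha}Z(k),$$

and the claim follows.

(b) Use the identity matrix after even iterations and exact averaging after odd ones. Prices rise by at most $\alpha$ per iteration, so all vehicles charge while $k<1/\alpha$. This settles the case $\alpha<4c\log m/m$.

For larger $\alpha$, let $k$ be an even feasible iteration, and let $\ell$ be its common price. Since $Y(k)\le m/4$, we have $\ell\ge3/2$, so no projection acts in the next two updates. In the first update, the price of a charging vehicle rises by at least $3\alpha/4$, and that of an idle vehicle falls by at most $\alpha/4$. There are two cases.

- If $\ell\le2-3\alpha/4$, at least $0.675m\alpha$ vehicles stop charging and at most $0.275m\alpha$ start. Thus $Y(k)+Y(k+1)\le2b-0.4m\alpha$.
- If $\ell>2-3\alpha/4$, only vehicles with $\theta_i\ge2-\alpha$ charge at $k$ or $k+1$. Thus $Y(k)+Y(k+1)\le0.11m$.

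In both cases $Y(k)+Y(k+1)-2b+4\le-1$, so the common price at $k+2$ is at most $\ell-\alpha/m$. This cannot continue forever with the price staying at least $3/2$. Infinitely many iterates are therefore infeasible. □

Variants of the instance show that neither perturbation can be dropped from Theorem 1.

- *Deterministic resources.* If $b=m-1$, the price rises by at most $2\alpha(k)/m$ per iteration until some vehicle stops charging. Feasibility then requires $t(k)\ge m/2$.
- *Deterministic costs.* If all $\theta_i=1$, and the vehicles see one price and break ties alike, demand is either $0$ or $m$. Demand that stayed at zero would drive the price to zero, so infeasible iterates recur forever.

Finally, the algorithm of [3] has no polynomial worst-case bound under its own assumptions. Take $m=3$, $\theta_i=i$ and $b=3-2^{-r}$ for an integer $r\ge1$. The limiting tightening is 1. The tightened relaxation is strictly feasible, and has the unique primal solution $(0,1-2^{-r},1)$ and the unique dual solution $\lambda=2$. Yet all prices equal $2^{-r}t(k)/3$ until they reach 1. Feasibility thus requires $t(k)\ge3\cdot2^r$, which takes exponentially many iterations in $r$ for any fixed bounded step sequence.

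## V. Concluding remarks

For smoothed data satisfying a Slater condition, dual decomposition with a small fixed step and a small margin yields feasible, near-optimal decisions at all but logarithmically many iterations. The result allows non-convex costs and needs no uniqueness assumption or recovery step. Over a network, the logarithmic count is retained with repeated exchanges. A single exchange per iteration with a small constant step can require almost linearly many.

Three limitations remain. With adaptive tightening we bound the number of exceptional iterations, and hence the first good one, but not the index of the last exception. Permanent feasibility from an explicit iteration is proved only when the tightening settles early, as it does with full ranges. For $N=p$ our constants are exponential in $p$, and we do not know whether this is necessary. Finally, the constants are far too conservative to serve as tuning rules.

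## References

[1] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, pp. 144–156, 2016.

[2] A. Falsone, K. Margellos, and M. Prandini, "A decentralized approach to multi-agent MILPs: finite-time feasibility and performance guarantees," *Automatica*, vol. 103, pp. 141–150, 2019.

[3] A. Falsone, K. Margellos, and M. Prandini, "A distributed iterative algorithm for multi-agent MILPs: finite-time feasibility and performance characterization," *IEEE Control Systems Letters*, vol. 2, no. 4, 2018.

[4] A. Camisa, I. Notarnicola, and G. Notarstefano, "Distributed primal decomposition for large-scale MILPs," *IEEE Transactions on Automatic Control*, vol. 67, no. 1, 2022.

[5] B. Dubois-Taine and A. d'Aspremont, "Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints," arXiv:2406.18282, 2024.

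[6] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach, "Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints," arXiv:2602.06637, 2026.

[7] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, no. 3, 2004.

[8] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, no. 4, 2006.

[9] M. P. Friedlander, "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584, 2026.

[10] S. S. Dey, M. Molinaro, and J. Xu, "Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs," arXiv:2604.23383, 2026.

[11] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra, "Do prices coordinate markets?" in *ACM Symposium on Theory of Computing*, 2016.

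[12] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, no. 11, 2009.

[13] Y. T. Lee, A. Sidford, and S. S. Vempala, "Efficient convex optimization with membership oracles," in *Conference on Learning Theory*, 2018.

[14] J. Bolte, A. Daniilidis, and A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Mathematics of Operations Research*, vol. 36, no. 1, 2011.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[16] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics*, vol. 8, no. 2, 1995.

[17] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM Journal on Optimization*, vol. 19, no. 4, 2009.

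[18] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," in *International Conference on Machine Learning*, 2013.
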